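# Two-Sided and A Priori Distance Bounds for the Rational Approximation of Intersection Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the distance between the intersection of two implicitly defined surfaces and its approximation by rational curves. The bound of Jüttler and Chalmovianský is one-sided, needs the residual of a computed curve, and fails at singular points. We first give a two-sided version of it, under a local condition on the Jacobian.

The main result is an a priori bound without any condition on the gradients. Suppose that two algebraic surfaces of degree at most $d$ meet, within a box of diameter $L$, in a set of dimension at most one. For $n\ge4$ and $N\ge N_0(d)$, this set can be approximated by $N$ rational segments of degree $n$ with two-sided Hausdorff distance at most $K(n,d)\,L\,N^{-(2n-1)}$. For $n=3$ the exponent is $6$. The constant is independent of the coefficients of the surfaces, and singular points are allowed.

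The exponent is optimal for cubics and quartics. For higher degrees it can be improved by at most one.

## 1 Introduction

The intersection curve $C$ of two surfaces $f=0$ and $g=0$ generally has no rational parameterization. In geometric modeling it is therefore replaced by a rational spline. One then needs to know how far the spline is from $C$, and how many segments a given tolerance requires.

Jüttler and Chalmovianský [JC07, Theorem 1] address the first question. Assume that $\|\nabla f\|,\|\nabla g\|\ge c$ and $|\nabla f\cdot\nabla g|\le k<c^2$ in a closed domain $\Omega$, and that $f^2+g^2\le M^2$ along a curve $\mathbf x(t)$ in $\Omega$. They prove

$$\sup_t\operatorname{dist}\bigl(\mathbf x(t),(C\cap\Omega)\cup\partial\Omega\bigr)\le\frac{M}{\sqrt{c^2-k}}.\tag{1}$$

This controls the distance in one direction only, and it degenerates near singular points. It also does not say how small $M$ can be made. The derivation of a priori bounds is posed as an open problem in [JC07]. Algorithms which subdivide until a tolerance is certified, also for singular curves, were given later; see [CJGL12].

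Two kinds of a priori bounds are known for $N$ segments of degree $n$. The first combines Yomdin–Gromov parameterizations with Taylor expansion, cf. [Yom14]. It gives the error $O(N^{-(n+1)})$, uniformly for all algebraic curves of a given degree in the unit cube.

The second comes from geometric interpolation [BHS87] and gives higher orders for smooth curves, with constants depending on the curve. Rababah [Rab95, Rab07] obtains the order $n+1+\lfloor(n+1)/5\rfloor$ with polynomial segments in $\mathbb R^3$. For a special class of curves he reaches $n+1+\lfloor(n-1)/2\rfloor$, the order conjectured to be optimal for polynomial segments, cf. [HK96]. Orders close to $2n$ are known if the given curve is itself rational [Flo06]. For rational segments in $\mathbb R^3$, a parameter count suggests the order $2n$. Cubic and quartic schemes, of orders 6 and 8 where suitable solutions exist, are analyzed in [JKKVZ12]; the cubic case goes back to [Höl88]. To our knowledge, for general space curves and arbitrary $n$, no order beyond $\frac32n+O(1)$ has been proved.

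The present paper establishes the order

$$m=6\quad(n=3),\qquad m=2n-1\quad(n\ge4)\tag{2}$$

for rational segments. The bound is two-sided and uniform over all algebraic intersection curves of bounded degree in a box, singular or not (Theorem 2). We show that the order $2n$ cannot be exceeded in general, and that for $n=4$ the order 7 cannot be exceeded, contrary to the parameter count (Theorem 3).

Section 2 fixes the notation. Section 3 constructs interpolants of order $m$ for short arcs. Section 4 contains the two-sided version of (1) and the a priori bound. Lower bounds are proved in Section 5, and Section 6 lists the remaining questions.

## 2 Preliminaries

We describe the intersection curves and the approximating curves.

### 2.1 The intersection curve

Let $F=(f,g):\mathbb R^3\to\mathbb R^2$ and $C=F^{-1}(\mathbf 0)$. Vector norms are Euclidean, and matrix norms are the induced ones. The $C^m$ norm is the largest supremum norm of a derivative of order at most $m$. The two-sided Hausdorff distance is denoted by $d_H$. A *box* is compact and axis-parallel. The letter $K$ denotes constants, whose values may change from line to line.

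For polynomials $f,g$ we use the following standard facts [BCR98, BPR06]. The *complexity* of a semialgebraic set means the number and the degrees of the polynomials describing it.

- A set or function defined by a fixed first-order formula from sets of bounded complexity has bounded complexity. This applies to derivatives and quotients.
- A semialgebraic set of dimension at most one and bounded complexity is a disjoint union of boundedly many points and open analytic arcs of bounded complexity.
- A univariate semialgebraic function $u$ of bounded complexity satisfies a nontrivial equation $P(x,u(x))=0$ of bounded degree. If $u$ is bounded, it has one-sided limits.
- A nonempty semialgebraic set $V$ satisfies $\dim(\overline V\setminus V)<\dim V$.

### 2.2 The approximating curves

Throughout, $n\ge3$ and $m$ is given by (2). Let $\Pi_j$ be the space of real polynomials of degree at most $j$. A vector $\mathbf X=(x_1,x_2,x_3,x_4)\in\Pi_n^4$ with $x_4\ne0$ defines the *rational curve of degree $n$*

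$$\mathbf x(t)=(x(t),y(t),z(t))=\frac{(x_1(t),x_2(t),x_3(t))}{x_4(t)}.$$

A *segment* is its restriction to a compact interval on which $x_4$ has no zero. The *weights* are the Bernstein coefficients of $x_4$ on this interval.

We call $\phi:[\alpha,\beta]\to\mathbb R^2$ *admissible* if its graph is traced by a segment of degree $n$ with positive weights and $x'(t)>0$. This property is preserved by the affine maps

$$(\xi,\mathbf w)\mapsto(x_0+r\xi,\ \mathbf a+\xi\mathbf b+B\mathbf w),\qquad r>0,\tag{3}$$

since they do not change the denominator. The $2\times2$ matrix $B$ may be singular.

## 3 Approximate parameterization of a short arc

After an affine change of coordinates, a short arc with nonzero curvature and torsion is close to the twisted cubic, which is the graph of $\Psi_0(x)=(x^2,x^3)$. We construct a curve of degree $n$ which has high contact with this cubic and whose Taylor coefficients can be perturbed freely. Then we apply the implicit function theorem.

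### 3.1 The initial solution

Suppose that $\mathbf X^0\in\Pi_n^4$ satisfies

$$x_4(0)=1,\qquad\mathbf x(0)=\mathbf 0,\qquad\mathbf x'(0)=(1,0,0).\tag{4}$$

For $\mathbf X$ near $\mathbf X^0$, the part of the curve near $t=0$ is the graph of a function $\phi_{\mathbf X}(x)$, which is jointly analytic in $\mathbf X$ and $x$. Let $\mathcal T(\mathbf X)\in\mathbb R^{2m}$ be the vector of its Taylor coefficients of orders $0,\dots,m-1$ at $x=0$.

**Lemma 1** *There is $\mathbf X^0\in\Pi_n^4$ satisfying (4) such that $\phi_{\mathbf X^0}(x)=\Psi_0(x)+O(x^m)$ and the differential of $\mathcal T$ at $\mathbf X^0$ is surjective.*

*Proof* A dot denotes the derivative in a direction $\dot{\mathbf X}\in\Pi_n^4$. Differentiating $\phi_{\mathbf X}(x(t))=(y(t),z(t))$ gives

$$\dot\phi(x(t))=(\dot y(t),\dot z(t))-\phi'(x(t))\,\dot x(t).\tag{5}$$

*The case $n=3$.* Take $\mathbf X^0=(t,t^2,t^3,1)$. For $\dot{\mathbf X}=(A,P_1,P_2,W)$, the right-hand side of (5) is

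$$(P_1-2tA+t^2W,\ \ P_2-3t^2A+2t^3W).$$

The coefficients of orders $0,\dots,3$ can be prescribed by choosing $P_1,P_2$. In terms of the coefficients $a_i,w_i$ of $A,W$, those of orders 4 and 5 are

$$w_2-2a_3,\qquad w_3,\qquad 2w_1-3a_2,\qquad 2w_2-3a_3.$$

These four linear forms are independent.

*The case $n\ge4$: contact.* Let $S(t)=t+t^3+\cdots$ be the analytic solution of $S=t/(1-tS)$ with $S(0)=0$. We use the convergents of its classical continued fraction. Put

$$q_0=q_1=1,\qquad q_{j+1}=q_j-t^2q_{j-1},\qquad s_j=tq_{j-1}/q_j.$$

Then $s_1=t$ and $s_{j+1}=t/(1-ts_j)$. Hence

$$S-s_{j+1}=\frac{t^2(S-s_j)}{(1-tS)(1-ts_j)},$$

and induction gives $S-s_j=O(t^{2j+1})$.

Let $p=tq_{n-2}$ and $q=q_{n-1}$, so that $S-p/q=O(t^m)$. Define

$$\mathbf X^0=(tq,\ tp,\ p-tq,\ q-tp),\qquad\Phi(t,s)=\frac{(t,\ ts,\ s-t)}{1-ts}.\tag{6}$$

The curve of $\mathbf X^0$ is $\mathbf x(t)=\Phi(t,p/q)$, whereas $\Phi(t,S)=(S,S^2,S^3)$. Consequently $\mathbf x=(S,S^2,S^3)+O(t^m)$. This gives (4) and the asserted contact.

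We have $q_j=\sum_i(-1)^i\binom{j-i}{i}t^{2i}$, so $q_j(0)=1$ and $\deg q_j=2\lfloor j/2\rfloor$. By the recurrence, consecutive $q_j$ have no common root. Thus $p,q$ are coprime and $\max(\deg p,\deg q)=n-1$. In particular, $\mathbf X^0\in\Pi_n^4$.

*The case $n\ge4$: surjectivity.* For $j\in\{n-1,n\}$, consider

$$\Pi_j^2\to\Pi_{j+n-1},\qquad(A_1,A_2)\mapsto qA_1-pA_2.\tag{7}$$

The kernel consists of the pairs $(pW,qW)$ with $W\in\Pi_{j-n+1}$. The rank is therefore $j+n$, and (7) is onto. In both cases $qA_1-pA_2$ can be prescribed modulo $t^m$.

At $t=0$ the three vectors

$$\mathbf x'(t),\qquad\mathbf v(t)=\partial_s\Phi(t,p/q),\qquad\mathbf e=(0,1,0)$$

equal $(1,0,0)$, $(0,0,1)$ and $(0,1,0)$. Every variation can thus be written uniquely as $\dot{\mathbf x}=\alpha\mathbf x'+\beta\mathbf v+\gamma\mathbf e$ with analytic germs $\alpha,\beta,\gamma$. The term $\alpha\mathbf x'$ does not contribute to (5), and $(\beta,\gamma)$ enters through a matrix which is invertible at $t=0$. It suffices to show that $\beta$ and $\gamma$ can be prescribed modulo $t^m$.

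The image of $\Phi$ lies on the quadric $Q=(1+y)y-x(x+z)=0$. Therefore $\nabla Q(\mathbf x)$ is orthogonal to $\mathbf x'$ and $\mathbf v$. Moreover,

$$x_4^2\,Q(\mathbf x)=(x_4+x_2)x_2-x_1(x_1+x_3).$$

For $\dot{\mathbf X}=(A_2,A_1,-A_2,-A_1)$ with $A_1,A_2\in\Pi_n$ we obtain

$$(1+2y)\,\gamma=\nabla Q(\mathbf x)\cdot\dot{\mathbf x}=(qA_1-pA_2)/x_4^2.$$

By (7), this realizes any $\gamma$ modulo $t^m$.

Next we vary $(p,q)$ in (6) in a direction $(A_1,A_2)\in\Pi_{n-1}^2$. This gives

$$\dot{\mathbf x}=\frac{qA_1-pA_2}{q^2}\,\mathbf v.$$

By (7), adding such a variation corrects $\beta$ arbitrarily modulo $t^m$, and it leaves $\gamma$ unchanged. $\square$

*Example 1* For $n=4$ we get $\mathbf X^0=(t-2t^3,\ t^2-t^4,\ t^3,\ 1-3t^2+t^4)$. Here $y-x^2=-t^8/x_4^2$ and $z-xy=-t^7/x_4^2$.

### 3.2 Correcting the initial solution

Interpolation at repeated nodes is understood in the sense of Hermite.

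**Lemma 2** *There are $\eta,\rho\in(0,1]$ and $K$, depending only on $n$, with the following property. Suppose that $r>0$ and*

$$\psi(x_0+r\xi)=\psi(x_0)+r\xi\,\psi'(x_0)+B\,\Psi(\xi),\qquad|\xi|\le1,\tag{8}$$

*where $B$ is a $2\times2$ matrix and $\|\Psi-\Psi_0\|_{C^m[-1,1]}\le\eta$. Let $0<h\le\rho r$, and choose any $m$ nodes in $[x_0,x_0+h]$. Then some admissible function $\phi$ on this interval interpolates $\psi$ at the nodes and satisfies*

$$\|\phi-\psi\|_\infty\le K\,\|B\|\,(h/r)^m.$$

*Proof* By (3), it suffices to interpolate $\Psi$ on $[0,h]$, where $h\le\rho$, with error at most $Kh^m$.

Choose $t_0,\rho_0>0$ and a compact neighborhood $\mathcal U$ of $\mathbf X^0$ such that, for all $\mathbf X\in\mathcal U$,

- the blossom (polar form) of $x_4$ is positive on $[-t_0,t_0]^n$;
- $x'(t)>0$ on $[-t_0,t_0]$, and $x(-t_0)<-\rho_0<\rho_0<x(t_0)$.

This is possible by (4). The weights are values of the blossom, so $\phi_{\mathbf X}$ is admissible on every subinterval of $[-\rho_0,\rho_0]$. Its $m$-th derivative is bounded there, uniformly in $\mathbf X\in\mathcal U$.

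For nodes $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$, consider the divided differences

$$\Delta(\mathbf X,\boldsymbol\xi)=\bigl([\xi_1]\phi_{\mathbf X},\ [\xi_1,\xi_2]\phi_{\mathbf X},\ \dots,\ [\xi_1,\dots,\xi_m]\phi_{\mathbf X}\bigr).$$

By the Hermite–Genocchi formula, $\Delta$ is smooth and $\Delta(\cdot,\mathbf 0)=\mathcal T$. By Lemma 1 and the implicit function theorem, the equation $\Delta(\mathbf X,\boldsymbol\xi)=\mathbf w$ has a solution $\mathbf X\in\mathcal U$ for all $(\boldsymbol\xi,\mathbf w)$ in a neighborhood of $(\mathbf 0,\mathcal T(\mathbf X^0))$.

Each divided difference of $\Psi$ differs from that of $\Psi_0$ by at most $\eta$. The vector of divided differences of $\Psi_0$ is $\mathcal T(\mathbf X^0)+O(\rho)$, again by Lemma 1. For sufficiently small $\eta$ and $\rho\le\rho_0$, an interpolant $\phi_{\mathbf X}$ therefore exists. The error equals

$$\Psi(\xi)-\phi_{\mathbf X}(\xi)=[\xi_1,\dots,\xi_m,\xi](\Psi-\phi_{\mathbf X})\prod_{i=1}^m(\xi-\xi_i),$$

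and the $m$-th derivatives of both functions are uniformly bounded. $\square$

The following consequence applies to non-algebraic curves as well. Its hypothesis means that curvature and torsion do not vanish.

**Corollary 1** *Let $\psi$ be an $\mathbb R^2$-valued $C^m$ function near $[a,b]$, with $\psi''$ and $\psi'''$ linearly independent on $[a,b]$. There are $h_0>0$ and $K$, depending on $\psi$ and $n$, such that for every subinterval of length $h\le h_0$ and any $m$ nodes in it, there is an admissible interpolant with error at most $Kh^m$.*

*Proof* Define $\Psi$ by (8), where $B$ has the columns $r^2\psi''(x_0)/2$ and $r^3\psi'''(x_0)/6$. Then $B(\Psi-\Psi_0)$ is the remainder of the cubic Taylor expansion of $\xi\mapsto\psi(x_0+r\xi)$. Its $C^m$ norm is $O(r^4)$, while $\|B^{-1}\|=O(r^{-3})$, uniformly in $x_0\in[a,b]$. Lemma 2 applies with a fixed small $r$. $\square$

## 4 Error bounds

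We first consider a given approximating curve. Then we show that an algebraic curve has the form (8) on a scale which is controlled uniformly up to its singular points, and we derive the a priori bound.

### 4.1 A two-sided bound for a given curve

Let $f,g$ be $C^2$, let $J$ be the Jacobian of $F$, and let $\sigma$ be the smaller of its two singular values. We replace the gradient flow of [JC07] by the classical continuous Newton method with the Moore–Penrose inverse, cf. [AG90]. Its end point depends continuously on its starting point.

**Theorem 1** *Let $\mathbf x:I\to\mathbb R^3$ be continuous on an interval $I$. Suppose that for each $t\in I$ there is $s(t)>0$ such that $\sigma\ge s(t)$ on the closed ball with center $\mathbf x(t)$ and radius*

$$\varrho(t)=\|F(\mathbf x(t))\|/s(t).$$

*Then there is a continuous path $\mathbf y:I\to C$ with $\|\mathbf x(t)-\mathbf y(t)\|\le\varrho(t)$ for all $t$. In particular, $d_H(\mathbf x(I),\mathbf y(I))\le\sup_t\varrho(t)$.*

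*Proof* On the open set where $\sigma>0$, the matrix $J^+=J^\top(JJ^\top)^{-1}$ is $C^1$ and has norm $1/\sigma$. For fixed $t$, solve

$$\mathbf z'(\tau)=-J^+(\mathbf z(\tau))\,F(\mathbf x(t)),\qquad\mathbf z(0)=\mathbf x(t).$$

Within the ball the speed is at most $\varrho(t)$. Hence the solution exists and stays in the ball for $0\le\tau\le1$. It satisfies $F(\mathbf z(\tau))=(1-\tau)F(\mathbf x(t))$, so $\mathbf y(t)=\mathbf z(1)$ lies on $C$. Continuity of $\mathbf y$ follows from the continuous dependence of solutions on initial values and parameters. $\square$

*Remark 1* Under the assumptions of (1), Gershgorin's theorem for $JJ^\top$ gives $\sigma\ge\sqrt{c^2-k}$ in $\Omega$. With this value of $s(t)$, each ball meets $\partial\Omega$ or lies in $\Omega$, so the case $I=\{t\}$ gives (1). If all balls lie in $\Omega$ and the end points of $\mathbf x$ lie on $C$, then the same constant bounds the two-sided distance to a path on $C$ with the same end points. Singular end points are allowed too: if the hypothesis of Theorem 1 holds on the open parameter interval and $\varrho(t)\to0$ at its ends, then $\mathbf y$ extends continuously to the end points of $\mathbf x$.

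### 4.2 Dealing with singular points

We need an estimate of Harnack type for algebraic functions. Estimates of this kind are familiar from analytic parameterizations, cf. [Yom14]. We include a direct proof.

**Lemma 3** *Let $u\not\equiv0$ be analytic on a bounded interval $(a,b)$, and let $P(x,u(x))=0$ for a nonzero real polynomial $P$ of degree at most $D$. There is a set $\Sigma\subset\mathbb R$ of at most $K(D)$ points, containing $a$ and $b$, with the following property. For $x_0\in(a,b)\setminus\Sigma$ and $R=\operatorname{dist}(x_0,\Sigma)$, the function $u$ extends holomorphically to the disc $|x-x_0|\le R/2$, and there*

$$0<|u(x)|\le K(D)\,|u(x_0)|.\tag{9}$$

*Proof* By analyticity, we may assume that $P=\sum_ia_i(x)u^i$ is irreducible. Then $a_0$ and the discriminant with respect to $u$ are nonzero polynomials. Let $\Sigma$ consist of $a$, $b$, and the real parts of the complex zeros of the discriminant and of all nonzero $a_i$. On the disc $|x-x_0|<R$ the roots of $P$ are distinct holomorphic functions without zeros. One of them extends $u$.

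Let $|x-x_0|\le R/2$. Factorization into linear factors gives

$$2^{-D}\le|a_i(x)/a_i(x_0)|\le2^D$$

for each nonzero $a_i$. The terms $a_i(x)u(x)^i$ sum to zero, so the two largest moduli differ by a factor of at most $D$. Hence, for some $i\ne j$,

$$\left|\log|u(x)|-\frac1{i-j}\log\left|\frac{a_j(x_0)}{a_i(x_0)}\right|\right|\le\Lambda,\qquad\Lambda=\log D+2D\log2.$$

The values of $\log|u|$ on the disc thus lie in at most $\binom{D+1}2$ intervals of length $2\Lambda$. They also form a connected set. Its length is at most $D(D+1)\Lambda$, which proves (9). $\square$

**Lemma 4** *Let $f,g$ be polynomials of degree at most $d$, and let $\Omega$ be a box with $\dim(C\cap\Omega)\le1$. Then $C\cap\Omega$ is a union of at most $\nu(d)$ points and arcs, and the arcs meet only at end points. After a permutation of the coordinates, each arc is the graph of a function $\psi=(y,z)\in C^1[a,b]$ which is analytic on $(a,b)$ and satisfies $|y'|,|z'|\le1$.*

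*Moreover, there are $\theta>0$ and $K$, depending only on $n$ and $d$, such that the following holds for each arc. If*

$$x_0\in(a,b),\qquad R=\min(x_0-a,\ b-x_0),\qquad0<h\le\theta R,$$

*then some admissible $\phi$ on $[x_0,x_0+h]$ matches $\psi,\psi',\dots,\psi^{(n-2)}$ at both ends and satisfies*

$$\|\phi-\psi\|_\infty\le K\,R\,(h/R)^m.\tag{10}$$

*Proof* *Decomposition.* We use the facts of Section 2.1, with bounds depending only on $d$. Split $C\cap\Omega$ into points and analytic arcs. Cut the arcs at boundedly many points so that, on each piece, one fixed component of the tangent has the largest modulus. Taking this coordinate as $x$ gives graphs with $|y'|,|z'|\le1$. Since $\psi$ and $\psi'$ are bounded and semialgebraic, $\psi$ extends to a $C^1$ function on the closed interval.

If $\psi$ is affine, take $\phi=\psi$. Otherwise we may assume $y''\not\equiv0$, exchanging $y$ and $z$ if necessary. Cut at the boundedly many zeros of $y''$, and put

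$$u=y'',\qquad v=(z''/y'')'.$$

These functions are analytic and satisfy equations of bounded degree. Apply Lemma 3 to $u$, and also to $v$ unless $v\equiv0$. Cut once more at the resulting sets $\Sigma$. On each final piece $(a,b)$, estimate (9) holds with $R=\min(x_0-a,b-x_0)$.

*Normalization.* Let $r=\lambda R$, where $0<\lambda\le1/4$ will be chosen below. Put

$$U(\xi)=\frac{u(x_0+r\xi)}{u(x_0)},\qquad V(\xi)=\frac{v(x_0+r\xi)}{v(x_0)},$$

with the convention $V=1$ if $v\equiv0$. Both functions are holomorphic and bounded by $K(d)$ on $|\xi|\le1/(2\lambda)$, and $U(0)=V(0)=1$. Cauchy's estimates give

$$\|U-1\|_{C^m[-1,1]}+\|V-1\|_{C^m[-1,1]}\le K(n,d)\,\lambda.$$

Define $\Psi$ by $\Psi(0)=\Psi'(0)=\mathbf 0$ and

$$\Psi''(\xi)=\Bigl(2U(\xi),\ \ 6U(\xi)\int_0^\xi V(s)\,ds\Bigr).$$

For $U=V=1$ this gives $\Psi_0$. We can therefore fix $\lambda=\lambda(n,d)$ such that $\|\Psi-\Psi_0\|_{C^m[-1,1]}\le\eta$. Equation (8) holds with

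$$B=\begin{pmatrix}r^2u(x_0)/2&0\\ r^2z''(x_0)/2&\ r^3u(x_0)v(x_0)/6\end{pmatrix}.$$

Indeed, both sides agree to first order at $\xi=0$. Their second derivatives agree because

$$\frac{z''}{y''}(x_0+r\xi)=\frac{z''}{y''}(x_0)+r\,v(x_0)\int_0^\xi V(s)\,ds.$$

*The norm of $B$.* Differentiating (8) gives

$$\|B\Psi'(\pm1)\|=r\,\|\psi'(x_0\pm r)-\psi'(x_0)\|\le2\sqrt2\,r.$$

The vectors $\Psi'(\pm1)$ are within distance $\eta\le1$ of $(\pm2,3)$. The matrix with these two columns therefore has smallest singular value at least $2\sqrt2-\sqrt2=\sqrt2$. Hence $\|B\|\le4r/\sqrt2<3r$.

Finally, let $\theta=\lambda\rho$. Apply Lemma 2 with $n-1$ nodes at each end and the remaining nodes at the midpoint. The error is at most $3Kr(h/r)^m=3K\lambda^{1-m}R(h/R)^m$. $\square$

### 4.3 The a priori bound

Isolated points of $C\cap\Omega$ are counted as constant segments.

**Theorem 2** *Let $n\ge3$ and $d\ge1$, and let $m$ be given by (2). There are constants $N_0(d)$ and $K(n,d)$ with the following property. Let $f,g$ be real polynomials of degree at most $d$, and let $\Omega$ be a box of diameter $L$ such that $C\cap\Omega$ is nonempty and has dimension at most one. For every $N\ge N_0(d)$ there is a union $X$ of at most $N$ rational segments of degree $n$, with positive weights, such that*

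$$d_H(X,\ C\cap\Omega)\le K(n,d)\,L\,N^{-m}.\tag{11}$$

*More precisely, $X$ consists of the isolated points of $C\cap\Omega$ and of one regular $G^1$ spline for each arc of Lemma 4. The spline has the same end points and end tangents as the arc. Both are graphs over the same interval, and points with the same abscissa satisfy the distance bound in (11).*

*Proof* Let $\nu=\nu(d)$, $N_0=2\nu$ and $\mu=\lfloor N/(2\nu)\rfloor$, so that $\mu\ge N/(4\nu)$. We use $2\mu$ segments for each arc. By the reflection $x\mapsto-x$, it suffices to treat the left half $[a,a+\ell]$ of its interval, where $\ell=(b-a)/2\le L$.

We choose graded knots, as in [Ric69]:

$$\xi_j=a+\ell\,(j/\mu)^m,\qquad j=0,\dots,\mu.$$

For $j<\mu$, put $h_j=\xi_{j+1}-\xi_j$ and $R_j=\xi_j-a$. If $j\ge1$, then

$$h_j/R_j=(1+1/j)^m-1\le2^m/j.$$

Let $j_0=\lceil2^m/\theta\rceil$. For $j\ge j_0$, Lemma 4 applies to $[\xi_j,\xi_{j+1}]$. The error is at most

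$$K\,\ell\,(j/\mu)^m\,(2^m/j)^m=K\,2^{m^2}\ell\,\mu^{-m}.$$

For $j<j_0$ we use the ordinary cubic Hermite interpolant of $\psi$, which is admissible since $n\ge3$. Its Bézier ordinates are

$$\psi(\xi_j),\quad\psi(\xi_j)+\tfrac13h_j\psi'(\xi_j),\quad\psi(\xi_{j+1})-\tfrac13h_j\psi'(\xi_{j+1}),\quad\psi(\xi_{j+1}).$$

Since $\|\psi'\|\le\sqrt2$, each of them is within $2h_j$ of every value of $\psi$ on the interval. By the convex hull property, the error is at most $2h_j\le2j_0^m\,\ell\,\mu^{-m}$.

All pieces match $\psi$ and $\psi'$ at their ends, so they form the graph of a $C^1$ function. Both error estimates are at most $K(n,d)LN^{-m}$. $\square$

*Remark 2* None of the quantities $M,c,k$ of (1) occurs in (11). The surfaces may touch, even along a whole curve, and the bound stays uniform as a smooth intersection degenerates to a singular one. The theorem also bounds the attainable residual in advance: if $F$ has Lipschitz constant $\Lambda$ on the convex hull of $X\cup\Omega$, then $\sqrt{f^2+g^2}\le\Lambda K(n,d)LN^{-m}$ on $X$.

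## 5 Lower bounds

We show that the exponent in (11) is optimal or nearly so. In this section the segments may have arbitrary weights and need not join.

### 5.1 A criterion

Fix $n$ and an integer $e\ge1$. For $h>0$, let $V_h$ be the set of all $\pi\in\Pi_e^2$ such that the points $(ih,\pi(ih))$, $i=0,\dots,e$, are values of one rational curve of degree $n$ at real parameters. We call $T\in\Pi_e^2$ *excluded* if it has a neighborhood which is disjoint from $V_h$ for all sufficiently small $h$.

**Lemma 5** *Suppose that $C$ is the graph of a smooth function $\psi$ near an interior point $\mathbf p=(x_0,\psi(x_0))$ of the box $\Omega$. Assume that the Taylor polynomial of degree $e$ of $\psi(x_0+\cdot)$ at $0$ is excluded. Then there is $\kappa>0$ such that, for every $N\ge1$, every union $X$ of $N$ segments of degree $n$ satisfies $d_H(X,C\cap\Omega)\ge\kappa N^{-e}$.*

*Proof* Consider data with

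$$|\xi-x_0|\le\delta,\qquad0<h\le\delta,\qquad\|\mathbf w_i-\psi(\xi+ih)\|\le\delta h^e\quad(0\le i\le e).\tag{12}$$

The $j$-th divided differences of the $\mathbf w_i$ differ from those of $\psi$ by at most $2^j\delta h^{e-j}/j!$. By Newton's formula, the polynomial $\pi\in\Pi_e^2$ with $\pi(ih)=\mathbf w_i$ tends to the excluded Taylor polynomial as $\delta\to0$, uniformly in the data. We can thus fix $\delta>0$ such that no segment contains points $(\xi+ih,\mathbf w_i)$, $0\le i\le e$, satisfying (12).

Choose a small box $\mathcal B=I\times G$ centered at $\mathbf p$, with $I\subset[x_0-\delta,x_0+\delta]$ and $\psi(I)\subset\operatorname{int}G$, such that $C\cap\Omega$ is the graph of $\psi$ in a neighborhood of $\mathcal B$. Let $\varepsilon=d_H(X,C\cap\Omega)$. There are $\varepsilon_0>0$ and $K$, independent of $X$, such that $\varepsilon\le\varepsilon_0$ implies:

1. every $(x,\mathbf w)\in X\cap\mathcal B$ satisfies $\|\mathbf w-\psi(x)\|\le K\varepsilon$;
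2. every point of the middle half of $I$ is within $\varepsilon$ of the abscissa of a point of $X\cap\mathcal B$.

We may assume $\varepsilon\le\varepsilon_0$. For each segment, the parameters mapped into $\mathcal B$ are described by six polynomial inequalities of degree at most $n$. They form at most $6n+1$ closed intervals. Project the corresponding pieces of $X$ to the $x$-axis, and let $\ell$ be the greatest length of a projection. By 2,

$$(6n+1)N(\ell+2\varepsilon)\ge|I|/2.$$

With $\beta=|I|/(4(6n+1))$, we get $\varepsilon\ge\beta/(2N)$ or $\ell\ge\beta/N$. In the first case we are done. In the second case, a single segment contains $e+1$ points of $\mathcal B$ whose abscissas have the spacing $h=\beta/(eN)\le\delta$. These points cannot satisfy (12), so 1 gives $K\varepsilon>\delta h^e$. $\square$

### 5.2 Excluded Taylor polynomials

**Lemma 6** *For $e=2n$, all $T\in\Pi_{2n}^2$ outside a proper algebraic subset are excluded.*

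*Proof* Consider a curve through the points $(ih,\pi(ih))$. After an affine change of the parameter, the first two points correspond to $t=0$ and $t=1$. After scaling $\mathbf X$, we have

$$x_4(0)=1,\qquad x_1(0)=0,\qquad x_1(1)=h\,x_4(1).$$

This leaves $4n+1$ coefficients. The coordinate $x(t)$ is not constant, so each curve accounts for only finitely many $\pi$. Hence $\dim V_h\le4n+1$.

The semialgebraic set $V=\{(h,\pi):h>0,\ \pi\in V_h\}$ therefore has dimension at most $4n+2$. If $T$ is not excluded, then $(0,T)\in\overline V\setminus V$. This set has dimension at most $4n+1$, whereas $\dim\Pi_{2n}^2=4n+2$. $\square$

For quartics there is a further obstruction. Mikhalkin found eight real points which lie on no real rational quartic. Kollár [Kol14, Section 2 and Remark 9] explained such examples by means of pencils of quadrics. We adapt his argument to eight points which coalesce along an arc.

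**Lemma 7** *Let $n=4$ and $e=7$. The curve*

$$f=z-xy=0,\qquad g=y^2+z^2-x^2-2=0\tag{13}$$

*has a point at which its Taylor polynomial is excluded.*

*Proof* *The pencil.* After homogenization, the quadratic form $\alpha f+\beta g$ has determinant $(\alpha^2+4\beta^2)(\alpha^2+8\beta^2)/16$. The four roots are distinct, so the projective curve $E$ defined by (13) is smooth and irreducible of genus one. The quadrics containing $E$ are exactly the members of the pencil. No root is real, so the signature is constant on the circle $\alpha^2+\beta^2=1$. This circle contains opposite forms, and hence the signature is $(2,2)$.

The real part of $E$ has two components $E_\pm$. They are the closures of the graphs

$$y=\pm\sqrt{(2+x^2)/(1+x^2)},\qquad z=xy.$$

Each crosses the plane $x=0$ exactly once, transversally. Thus each represents the nonzero class of $H_1(\mathbb{RP}^3;\mathbb Z/2)$.

These properties persist for nearby real pencils. Such a pencil has only real members of signature $(2,2)$, and its base curve $E'$ is smooth of genus one. The real components $E'_\pm$ are close to and isotopic to $E_\pm$.

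*The choice of the point.* Let $\psi$ describe the graph $E_+$. The functions $Q(x,\psi(x))$, where $Q$ ranges over the polynomials of degree at most two, form a space of analytic functions of dimension $10-2=8$. Choose $x_0$ where the Wronskian of a basis does not vanish, and let $T$ be the Taylor polynomial of degree 7 of $\psi(x_0+\cdot)$.

Consider the linear map which sends $Q$ to the divided differences of orders $0,\dots,7$ of $s\mapsto Q(x_0+s,\pi(s))$ at the nodes $0,h,\dots,7h$. It depends continuously on $(h,\pi)$. At $(0,T)$ it has rank 8, and its kernel is spanned by $f$ and $g$. For small $h>0$ and $\pi$ near $T$, the quadrics through the eight points $(x_0+ih,\pi(ih))$ therefore form a nearby real pencil. The eight points lie on its base curve $E'$, and none of them lies on $E'_-$.

*The obstruction.* Suppose that a real map $\Gamma:\mathbb P^1\to\mathbb P^3$ of degree at most 4 passes through these points. Since $\dim\Pi_8=9<10$, some real quadric $Q_1$ contains $\Gamma$. Every such quadric belongs to the pencil. There is no second one, because there is no nonconstant map $\mathbb P^1\to E'$.

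The quadric $Q_1$ is isomorphic to $\mathbb P^1\times\mathbb P^1$ over $\mathbb R$. The two components of $\Gamma$ have degrees $d_1,d_2$ with $d_1+d_2\le4$. Suppose that one degree is zero, or that both are at most 2. Eliminating the parameter then shows that $\Gamma$ satisfies a nonzero real equation of bidegree $(2,2)$. This equation is the restriction of a second quadric, which is impossible. Hence $\{d_1,d_2\}=\{1,3\}$.

On the torus $Q_1(\mathbb R)$, the loop $\Gamma(\mathbb{RP}^1)$ therefore has the class $(1,1)$ modulo 2. The curve $E'_-$ has the class $(1,0)$ or $(0,1)$, since it is nontrivial in $\mathbb{RP}^3$. Their intersection number is odd, so $\Gamma$ meets $E'_-$.

For another member $Q_2$ of the pencil, the nonzero binary form $Q_2\circ\Gamma$ now has nine distinct zeros. Its degree is at most 8, a contradiction. Thus $T$ is excluded. $\square$

**Theorem 3** *For every $n\ge3$ there are polynomials $f,g$ whose zero sets intersect transversally, a box $\Omega$ meeting $C$, and $\kappa>0$, such that every union $X$ of $N\ge1$ rational segments of degree $n$ satisfies*

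$$d_H(X,C\cap\Omega)\ge\kappa N^{-2n}.$$

*For $n=4$, the quadrics (13), and suitable $\Omega$ and $\kappa>0$, every such union satisfies*

$$d_H(X,C\cap\Omega)\ge\kappa N^{-7}.$$

*Consequently, as a statement for all $d$, Theorem 2 has the best possible exponent for $n=3$ and $n=4$. For $n\ge5$ its exponent can be increased by at most one.*

*Proof* For the first claim, choose an excluded $T=(T_1,T_2)$ by Lemma 6. Apply Lemma 5 to $f=y-T_1(x)$ and $g=z-T_2(x)$ at $x_0=0$. The second claim follows from Lemmas 5 and 7. $\square$

*Remark 3* Excluded polynomials form an open set. The lower bound $\kappa N^{-7}$ for quartics therefore persists for all smooth arcs which are sufficiently $C^7$-close to the one in Lemma 7. Hence the order 8 does not hold for generic space curves.

## 6 Conclusion

We gave a two-sided version of the bound (1) and an a priori bound of order $2n-1$ for algebraic intersection curves, with order 6 for cubics. The a priori bound holds at singular points, and its constant depends only on the degrees and on the size of the box.

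For $n\ge5$ we have shown only that the optimal exponent lies between $2n-1$ and $2n$. Theorem 2 concerns the splines constructed in its proof. It does not assert that the predictor–corrector iteration of [JC07] finds equally good ones, nor that $X$ is isotopic to $C\cap\Omega$. For applications it would also be useful to have realistic values of $K(n,d)$.
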